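# A Sharp Convergence Threshold for Lyndon Word Transductions of Chen–Fliess Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Chen–Fliess series can be rewritten as a commutative power series in any free generating set of the shuffle algebra. Gray, Raza, Berlin and Duffaut Espinosa use the Lyndon words as generators and state that the new series converges absolutely, for small inputs and times, whenever the generating series is locally convergent. This statement is shown here to fail already for bilinear systems with three states, and it is replaced by a sharp one. Consider systems with at least one input whose coefficients of degree $n$ are $O(\omega_n^n)$, where $\omega_n$ is nondecreasing. Real homogeneous free generators giving local absolute convergence on this whole class exist if and only if $\omega_n=O(\log n)$. Generators giving global absolute convergence exist if and only if $\omega_n=o(\log n)$. A single transduction, built from the Dynkin map, attains both thresholds. It also converges locally for every analytic control-affine system, and it needs only one integration per Lyndon word.

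## 1. Introduction

The iterated integrals in a Chen–Fliess series [7] multiply according to the shuffle product. Since the shuffle algebra is freely generated by the Lyndon words [14], most of these integrals are polynomials in the others. Gray, Raza, Berlin and Duffaut Espinosa [8] exploit this through a transduction $\mathscr L$ that rewrites the series in Lyndon monomials. Their main convergence theorem [8, Theorem 4.7] asserts that the new series converges absolutely and uniformly, for small inputs and times, whenever $|(c,\eta)|\le KM^{|\eta|}|\eta|!$. The proof uses signed row sums of a matrix where absolute row sums are required, and the assertion turns out to be false. The truncated computations in [8] are not affected. The goal of this paper is to determine exactly which growth rates a transduction of this kind can handle, and to give one that handles all of them.

The closest related work concerns two classical generating sets.

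i) Coordinates of the first kind lead to the Magnus expansion. It can diverge at large times for bilinear systems [13] and at arbitrarily small times for analytic systems [2].

ii) Coordinates of the second kind lead to Sussmann's infinite product, which converges locally for bilinear systems [16]. Le Borgne and Marbach recently proved local convergence for analytic systems and every Hall set [11]. An example of Sussmann shows that the product can diverge at large times even in the bilinear case [11, Section 1.3].

These results treat particular coordinates and systems with a state space realization. The main result here, Theorem 4.4, treats arbitrary generating series and all real homogeneous free generating sets at once. Suppose the coefficients of degree $n$ are $O(\omega_n^n)$ with $\omega_n$ nondecreasing, and let $\lambda=\limsup \omega_n/\ln n$. Then the best radius of absolute convergence that such a generating set can guarantee is $1/\lambda$, up to factors depending only on the size of the alphabet. In particular, no such generating set works for all locally convergent series.

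The positive half uses a transduction $\mathscr D$ built from the Dynkin map. Its algebra is known. The underlying identity is [15, Theorem 1.12], and the resulting expansion appears in Lam [10] and in Ebrahimi-Fard, Gracia-Bondía and Patras [6]. Diehl, Lyons, Preiß and Reizenstein [5], following work of Rocha, use the Dynkin map to produce shuffle generators. What is added here is the convergence analysis and the proof that $\mathscr D$ is optimal. The transduction converges for all inputs and times on bilinear systems. It also converges locally on analytic control-affine systems, which is the counterpart for $\mathscr D$ of the theorem in [11]. The negative half combines Bernstein's inequality with a unitary matrix representation. The idea of testing signatures against matrix representations is taken from [4, 12].

Finally, the number of integrations is considered. The transduction $\mathscr D$ attains the upper bound on computational efficiency in [8, Theorem 5.2]. The exact count for $\mathscr L$, left open in [8], is also found.

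The paper is arranged in the following way. Section 2 fixes notation, and Section 3 constructs $\mathscr D$. Section 4 contains the divergence, convergence and optimality theorems. Integrations are counted in Section 5, and conclusions are drawn in Section 6. One technical lemma is proved in the appendix.

## 2. Preliminaries

Let $X=\{x_0<x_1<\cdots<x_m\}$ with $m\ge1$, and put $q=m+1$. The set of words is $X^*$, and $X^n$ is the set of words of length $n$. A real series is written $c=\sum_\eta(c,\eta)\eta$. The pairing $(\cdot,\cdot)$ is bilinear and makes the words orthonormal. The norm $\|p\|_1=\sum_\eta|(p,\eta)|$ is submultiplicative under concatenation. Outputs are taken to be scalar, since vector outputs can be treated componentwise.

### 2.1. Chen–Fliess series

Let $B_1^m(R)[0,\Delta]$ be the set of inputs $u:[0,\Delta]\to\mathbb R^m$ whose components have $L_1$ norm at most $R$. With $u_0=1$ and $E_\emptyset=1$, define
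$$E_{x_i\eta}[u](t)=\int_0^tu_i(\tau)E_\eta[u](\tau)\,d\tau,\qquad F_c[u]=\sum_{n\ge0}\sum_{\eta\in X^n}(c,\eta)E_\eta[u].$$
For polynomials, $F_pF_{p'}=F_{p\sqcup\!\sqcup p'}$ [7]. If $u\in B_1^m(R)[0,R]$ and $t\le R$, then
$$\sum_{\eta\in X^n}|E_\eta[u](t)|\le\frac1{n!}\Big(\int_0^t\sum_{i=0}^m|u_i|\Big)^n\le\frac{(qR)^n}{n!}.\tag{1}$$

A series is *locally convergent* if $|(c,\eta)|\le KM^{|\eta|}|\eta|!$ for some $K,M>0$ [9]. More generally, given a positive nondecreasing sequence $\omega=(\omega_n)_{n\ge1}$, let $\mathcal C_\omega$ be the set of series for which there is a $K$ with
$$|(c,\eta)|\le K\omega_n^n,\qquad \eta\in X^n,\ n\ge1.\tag{2}$$

### 2.2. Multiplicative transductions

A nonempty word is a *Lyndon word* if it is lexicographically smaller than each of its proper nonempty suffixes. Let $L$ be the set of Lyndon words, $L_n$ the set of those of length $n$, and $L_+(n)$ the number of those of length at most $n$. Grade the commutative polynomial algebra $\mathbb R[L]$ by giving the variable $l$ the degree $|l|$. By unique factorization into Lyndon words, there are $q^n$ monomials $\alpha$ of degree $|\alpha|=n$.

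A *multiplicative transduction* is a degree preserving isomorphism of real unital algebras
$$\mathscr T:(\mathbb R\langle X\rangle,\sqcup\!\sqcup)\to\mathbb R[L],$$
extended to series degree by degree. Choosing $\mathscr T$ amounts to choosing real homogeneous free generators $g_l=\mathscr T^{-1}(l)$ of the shuffle algebra. The map $\mathscr L$ of [8] is the case $g_l=l$.

Put $z_l[u]=F_{g_l}[u]$, and put $z_\alpha=z_{l_1}\cdots z_{l_k}$ for $\alpha=l_1\cdots l_k$. The transduced series is
$$F_{\mathscr T(c)}[u](t)=\sum_\alpha(\mathscr T(c),\alpha)\,z_\alpha[u](t).\tag{3}$$
Its terms of degree $n$ add up to $\sum_{\eta\in X^n}(c,\eta)E_\eta[u](t)$. Hence its sum is $F_c[u](t)$ whenever it converges absolutely.

Let $\|z_\alpha\|_R$ be the supremum of $|z_\alpha[u](t)|$ over $u\in B_1^m(R)[0,R]$ and $t\in[0,R]$. Define
$$S_n(R)=\sum_{|\alpha|=n}|(\mathscr T(c),\alpha)|\,\|z_\alpha\|_R,\qquad \rho_{\mathscr T}(c)=\sup\Big\{R\ge0:\sum_nS_n(R)<\infty\Big\}.$$
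For $R<\rho_{\mathscr T}(c)$, the series (3) converges absolutely, and uniformly in both $u$ and $t$, on these sets. Convergence is called *local* if $\rho_{\mathscr T}(c)>0$ and *global* if $\rho_{\mathscr T}(c)=\infty$. Every divergence result below is proved in the stronger form that the terms of (3) are unbounded for one fixed input and time.

### 2.3. Lie polynomials and polynomial inequalities

Three facts from [15, Chapters 1, 3 and 5] are needed.

- The standard bracketings of the words in $L_n$ form a basis of the homogeneous Lie polynomials of degree $n$.
- A polynomial without constant term is a Lie polynomial if and only if it is orthogonal to every shuffle of two nonempty words.
- Suppose $g$ is a *character*, meaning that $(g,\emptyset)=1$ and $(g,\xi\sqcup\!\sqcup\nu)=(g,\xi)(g,\nu)$ for all words $\xi,\nu$. Then its concatenation inverse is
$$g^{-1}=\sum_\eta(-1)^{|\eta|}(g,\eta)\,\tilde\eta,\tag{4}$$
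where $\tilde\eta$ is the reversal of $\eta$.

For a polynomial $P$ in one variable of degree at most $N$, the inequalities of Bernstein and Remez [3, Section 5.1] give
$$|P'(0)|\le\frac N\varrho\max_{[-\varrho,\varrho]}|P|,\tag{5}$$
$$\max_{[-1,1]}|P|\le\Big(\frac8{|W|}\Big)^N\sup_W|P|.\tag{6}$$
Here $W\subseteq[-1,1]$ has Lebesgue measure $|W|>0$. Both hold for complex coefficients, as one sees by rotating $P$ and taking real parts.

## 3. The Dynkin Transduction

This section constructs generators whose integrals decay factorially and in which every series has an explicit expansion.

The Dynkin map $r$ is given by $r(\emptyset)=0$, $r(x_i)=x_i$, and $r(x_i\eta)=[x_i,r(\eta)]$ for $\eta\ne\emptyset$. Apply the Gram–Schmidt process, in lexicographic order, to the standard bracketings of the words in $L_n$. This gives an orthonormal basis $\{B_l:l\in L_n\}$ of the Lie polynomials of degree $n$. Define
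$$g_l=\sum_{\eta\in X^{|l|}}(r(\eta),B_l)\,\eta,\qquad \kappa(n_1,\ldots,n_k)=\prod_{j=1}^k\frac1{n_j+n_{j+1}+\cdots+n_k}.\tag{7}$$
For positive integers $n_j$ one has $\kappa(n_1,\ldots,n_k)\le1/k!$.

The next theorem is a coordinate form of [10, (4.1)] and [5, Proposition 2.2]. A proof is included to fix conventions.

**Theorem 3.1.** *The polynomials $g_l$ in (7) freely generate the shuffle algebra. The corresponding multiplicative transduction is*
$$\mathscr D(c)=(c,\emptyset)+\sum_{k\ge1}\ \sum_{l_1,\ldots,l_k\in L}\kappa(|l_1|,\ldots,|l_k|)\,(c,B_{l_1}\cdots B_{l_k})\;l_1\cdots l_k.\tag{8}$$

*Proof:* For every word $\eta$,
$$\sum_{\xi,\nu}(\xi\sqcup\!\sqcup\nu,\eta)\,r(\xi)\nu=|\eta|\,\eta.\tag{9}$$
This is clear for the empty word. For the word $x_i\eta$, the left side equals
$$\sum_{\xi,\nu}(\xi\sqcup\!\sqcup\nu,\eta)\big(r(x_i\xi)+r(\xi)x_i\big)\nu=x_i\eta+x_i\sum_{\xi,\nu}(\xi\sqcup\!\sqcup\nu,\eta)\,r(\xi)\nu,$$
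so (9) follows by induction.

Give $\mathbb R\langle X\rangle\otimes\mathbb R\langle X\rangle$ the shuffle product on the left and concatenation on the right. Put
$$Z_n=\sum_{\eta\in X^n}\eta\otimes\eta,\qquad D_n=\sum_{\eta\in X^n}\eta\otimes r(\eta)=\sum_{l\in L_n}g_l\otimes B_l.$$
Then (9) says that $nZ_n=\sum_{j=1}^nD_jZ_{n-j}$. Iteration gives
$$Z_n=\sum_k\sum_{n_1+\cdots+n_k=n}\kappa(n_1,\ldots,n_k)\,D_{n_1}\cdots D_{n_k}.$$
Let $\Psi$ be the algebra homomorphism from $\mathbb R[L]$ to the shuffle algebra with $\Psi(l)=g_l$. Pairing the right tensor factor with $c$ shows that $\Psi(\mathscr D(c))=c$. Thus $\Psi$ is surjective in each degree $n$. Both sides have dimension $q^n$ in that degree, so $\Psi$ is bijective with inverse $\mathscr D$. ∎

**Example 3.1.** Let $l_0=x_0$, $l_1=x_1$ and $l_2=x_0x_1$. Then $B_{l_2}=[x_0,x_1]/\sqrt2$ and $g_{l_2}=\sqrt2\,[x_0,x_1]$. Formula (8) gives $\mathscr D(x_0x_1)=\frac12l_0l_1+\frac1{2\sqrt2}l_2$. □

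## 4. Convergence under Multiplicative Transductions

First it is shown that $\mathscr L$ does not preserve local convergence. Then convergence theorems are proved for $\mathscr D$. Finally, the growth condition obtained for $\mathscr D$ is shown to be optimal.

### 4.1. Divergence under $\mathscr L$

The proof of [8, Theorem 4.7] bounds $|\sum_\eta(c,\eta)(\mathscr L(\eta),\alpha)|$ by the growth bound on $c$ times $|\sum_\eta(\mathscr L(\eta),\alpha)|$. This step is not valid, because the numbers $(\mathscr L(\eta),\alpha)$ have both signs.

**Example 4.1.** The series $c=\sum_k(2k)!\,(x_0x_1)^k$ is locally convergent. By the triangularity in Radford's theorem [15, Theorem 6.1], the coefficient of $l_2^k$ in $\mathscr L((x_0x_1)^k)$ is $1/k!$. So (3) contains the terms $\frac{(2k)!}{k!}E_{x_0x_1}[u](t)^k$. They are unbounded whenever $E_{x_0x_1}[u](t)\neq0$. □

The failure persists for exponentially bounded coefficients. Write $w_{ijk}=x_0^ix_1x_0^jx_1x_0^kx_1$, and let $\ell_s$ be the Lyndon word $w_{10s,10s,5s}$, viewed as a variable of $\mathbb R[L]$. The following lemma is proved in Appendix A.

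**Lemma 4.1.** *For all sufficiently large integers $s$,*
$$\sum_{i+j+k=25s}|(\mathscr L(w_{ijk}),\ell_s)|\ge2^{s^2-50s}.$$

In particular, the norms $\|T_k\|_\infty$ of the matrices representing $\mathscr L$ in [8] admit no bound of the form $KM^k(k!)^p$.

**Theorem 4.1.** *For $\gamma\in\mathbb R^3$, let $c_\gamma$ be the generating series of the bilinear system*
$$\dot\zeta_1=\gamma_1\zeta_1+\zeta_2u_1,\quad\dot\zeta_2=\gamma_2\zeta_2+\zeta_3u_1,\quad\dot\zeta_3=\gamma_3\zeta_3+u_1,\quad\zeta(0)=0,\quad y=\zeta_1.$$
*For every $\gamma$ in a dense $G_\delta$ subset of $\mathbb R^3$, the terms of $F_{\mathscr L(c_\gamma)}[u](t)$ are unbounded for every constant input with $u_1\ne0$ and every $t>0$.*

*Proof:* The generating series is $c_\gamma=\sum\gamma_1^i\gamma_2^j\gamma_3^kw_{ijk}$. Hence $G_s(\gamma)=(\mathscr L(c_\gamma),\ell_s)$ is a polynomial of degree at most $25s$ whose coefficients are those in Lemma 4.1. The sets
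$$W_N=\{\gamma:|G_s(\gamma)|\le N2^{s^2/2}\text{ for all }s\ge1\}$$
are closed. Suppose some $W_N$ contains a cube. Expanding $G_s$ in products of Chebyshev polynomials on that cube bounds the sum of its absolute coefficients by $NC^s2^{s^2/2}$, with $C$ depending only on the cube. This contradicts Lemma 4.1. By Baire's theorem, the complement of $\bigcup_NW_N$ is a dense $G_\delta$ set.

For $\gamma$ in this set, $2^{-s^2/2}G_s(\gamma)$ is unbounded in $s$. For a constant input, the term of (3) indexed by $\ell_s$ is $G_s(\gamma)u_1^3t^{25s+3}/(25s+3)!$, which is therefore also unbounded. ∎

### 4.2. Convergence under $\mathscr D$

In this subsection $\mathscr T=\mathscr D$ and $\sigma=2q^3R$. For $n\ge1$, formula (8) gives
$$S_n(R)\le\sum_k\sum_{|l_1|+\cdots+|l_k|=n}\kappa(|l_1|,\ldots,|l_k|)\,|(c,B_{l_1}\cdots B_{l_k})|\prod_{j=1}^k\|z_{l_j}\|_R.\tag{10}$$

**Lemma 4.2.** *For $n\ge1$, $\ \sum_{l\in L_n}\|B_l\|_1\|z_l\|_R\le\sigma^n/n!$.*

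*Proof:* The coefficients of $B_l$ have modulus at most one. Hence $\|B_l\|_1\le q^n$ and $|(r(\eta),B_l)|\le\|r(\eta)\|_1\le2^n$ for $\eta\in X^n$. By (1) and (7), $\|z_l\|_R\le(2qR)^n/n!$. The sum has at most $q^n$ terms. ∎

**Theorem 4.2.** *If $c$ satisfies (2), then for all $R>0$ and $n\ge2$,*
$$S_n(R)\le K\Big(\frac{6q^3R\,\omega_n}{\ln n}\Big)^n.$$

*Proof:* In (10) one has $|(c,B_{l_1}\cdots B_{l_k})|\le K\omega_n^n\prod_j\|B_{l_j}\|_1$. By Lemma 4.2, $S_n(R)\le K\omega_n^na_n$, where
$$a_n=\sum_k\sum_{n_1+\cdots+n_k=n}\kappa(n_1,\ldots,n_k)\prod_j\frac{\sigma^{n_j}}{n_j!}.$$
With $a_0=1$, these numbers satisfy $na_n=\sum_{j=1}^n(\sigma^j/j!)\,a_{n-j}$. Therefore, for $s>0$,
$$\sum_{n\ge0}a_ns^n=\exp\Big(\sum_{j\ge1}\frac{(\sigma s)^j}{j\cdot j!}\Big)\le\exp(e^{\sigma s}).$$
The choice $s=(\ln n)/\sigma$ gives $a_n\le(e\sigma/\ln n)^n$. Finally, $e\sigma\le6q^3R$. ∎

**Example 4.2.** The generating series of a bilinear system satisfies (2) with $\omega_n$ constant. Its Dynkin expansion therefore converges absolutely and uniformly for every integrable input on every finite interval. This includes the systems in Theorem 4.1. □

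The coefficients of an analytic system can grow factorially, so Theorem 4.2 does not cover all such systems. They are handled by using the fact that each $B_l$ acts as a first order operator.

**Theorem 4.3.** *Let $c$ be the generating series of*
$$\dot\zeta=f_0(\zeta)+\sum_{i=1}^mf_i(\zeta)u_i,\qquad\zeta(0)=\zeta_0,\qquad y=h(\zeta).$$
*Assume that $h$ and the components of all $f_i$ extend holomorphically to the polydisc of radius $2\delta$ about $\zeta_0$, where they are bounded by $H$ and $A$, respectively. Then*
$$S_n(R)\le H\,(35q^3AR/\delta)^n,\qquad n\ge1.$$
*In particular, $\rho_{\mathscr D}(c)\ge\delta/(35q^3A)$.*

*Proof:* Let $\partial_i$ be the Lie derivative along $f_i$. For $\eta=x_{i_1}\cdots x_{i_n}$ put $\partial_\eta=\partial_{i_n}\cdots\partial_{i_1}$, and extend linearly. Then $(c,p)=\partial_ph(\zeta_0)$ and $\partial_{pp'}=\partial_{p'}\partial_p$. Since $B_l$ is a Lie polynomial, $\partial_{B_l}$ is the Lie derivative along the vector field $V_l=\partial_{B_l}(\zeta-\zeta_0)$.

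By Cauchy's estimate, a Lie derivative along a field with components bounded by $A'$ increases a supremum by a factor of at most $A'/\varepsilon$, provided the radius of the polydisc is reduced by $\varepsilon$. Applying this $|l|$ times with $\varepsilon=\delta/|l|$ bounds the components of $V_l$, on the polydisc of radius $\delta$, by
$$2\delta\,(|l|A/\delta)^{|l|}\,\|B_l\|_1.$$
Applying it $k$ times with $\varepsilon=\delta/k$ and the fields $V_{l_j}$ then gives
$$|(c,B_{l_1}\cdots B_{l_k})|\le H(2k)^k\prod_j(|l_j|A/\delta)^{|l_j|}\|B_{l_j}\|_1.$$
Insert this in (10), and use Lemma 4.2, $\kappa\le1/k!$ and $j^j\le e^jj!$. The result is
$$S_n(R)\le H\Big(\frac{e\sigma A}\delta\Big)^n\sum_{k=1}^n\binom{n-1}{k-1}(2e)^k\le H\Big(\frac{(1+2e)e\sigma A}\delta\Big)^n.$$
The claim follows since $2e(1+2e)<35$. ∎

The reactor model in [8, Section 5.2] is analytic near its initial state, so Theorem 4.3 applies to it.

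### 4.3. Optimality of the logarithmic threshold

Now let $\mathscr T$ be an arbitrary multiplicative transduction. For $d\ge2$ and $l\in L_d$, put
$$\epsilon_l=(\mathscr T(x_0^{d-1}x_1),l).$$
Two lemmas are required. The first shows that high powers of a generator must occur with large coefficients.

**Lemma 4.3.** *If $d\ge2$, $l\in L_d$ and $\epsilon_l\ne0$, then there are $k>2^d$ and $\eta\in X^{dk}$ such that*
$$|(\mathscr T(\eta),l^k)|\ge|\epsilon_l|^k(8q)^{-dk}.$$

*Proof:* Put $Q_k=\sum_{\eta\in X^{dk}}(\mathscr T(\eta),l^k)\eta$, and put $g(\mu)=\sum_{k\ge0}\mu^kQ_k$ for real $\mu$. The coefficient $(g(\mu),\eta)$ is the value of $\mathscr T(\eta)$ when $l=\mu$ and all other variables are zero. Hence $g(\mu)$ is a real character.

For $\theta\in[-1,1]$, let $\pi_\theta$ be the matrix representation of the concatenation algebra given by
$$\pi_\theta(x_0)=\begin{pmatrix}\mathrm i&0\\0&0\end{pmatrix},\qquad\pi_\theta(x_1)=\begin{pmatrix}0&\theta\\-\theta&0\end{pmatrix},\qquad\pi_\theta(x_j)=0\quad(j\ge2).$$
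These matrices are skew-Hermitian and have norm at most one. Thus $\pi_\theta$ extends multiplicatively to series of finite $\|\cdot\|_1$ norm. By (4), it maps every real character of finite norm to a unitary matrix.

The entry $[\pi_\theta(Q_1)]_{12}$ is a polynomial in $\theta$ of degree at most $d$. Since $[\pi_\theta(x_0^ax_1x_0^b)]_{12}=0$ for $b>0$, its linear coefficient is $\mathrm i^{d-1}\epsilon_l$. By (5), $\theta$ can be fixed so that
$$|[\pi_\theta(Q_1)]_{12}|\ge|\epsilon_l|/d.\tag{11}$$

Let $N=2^d$ and $\varrho=3dN/|\epsilon_l|$. Suppose that $\|Q_k\|_1<(2\varrho)^{-k}$ for all $k>N$. For $\mu\in[-\varrho,\varrho]$, the matrix $\pi_\theta(g(\mu))$ is then unitary, and the terms with $k>N$ contribute at most one to each entry. So the polynomial
$$\sum_{k\le N}\mu^k[\pi_\theta(Q_k)]_{12}$$
is bounded by $2$ on $[-\varrho,\varrho]$. By (5), its linear coefficient has modulus at most $2N/\varrho=2|\epsilon_l|/(3d)$. This contradicts (11).

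Hence $\|Q_k\|_1\ge(2\varrho)^{-k}$ for some $k>N$. Since $6d\le4^d$, one has $2\varrho\le8^d/|\epsilon_l|$. The lemma follows because $Q_k$ has at most $q^{dk}$ terms. ∎

The second lemma shows that the generators cannot all be small on every input.

**Lemma 4.4.** *Let $J$ be an infinite set of integers $d\ge2$. There is a continuous input $v$ on $[0,1]$, with components bounded by one, such that for infinitely many $d\in J$,*
$$\max_{l\in L_d}|\epsilon_l\,z_l[v](1)|\ge(25qd)^{-d}.$$

*Proof:* Only inputs of the form $(v,0,\ldots,0)$ with $v\in C[0,1]$ are used. Put $h_d=\sum_{l\in L_d}\epsilon_lg_l$ and $P_{d,v}(\theta)=F_{h_d}[\theta v](1)$. This is a polynomial in $\theta$ of degree at most $d$, and $\phi_d(v)=P_{d,v}'(0)$ is a bounded linear functional on $C[0,1]$.

To bound $\|\phi_d\|$ from below, let $v_d$ be the Legendre polynomial of degree $d-1$ on $[0,1]$, normalized by $\|v_d\|_\infty=1$. The integral
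$$E_{x_0^ax_1x_0^b}[v_d](1)=\int_0^1\frac{(1-\tau)^a\tau^b}{a!\,b!}v_d(\tau)\,d\tau$$
vanishes when $a+b\le d-2$. Therefore $E_\xi[\theta v_d](1)$ has zero derivative at $\theta=0$ for every word $\xi$ of length less than $d$. By the definition of $\epsilon_l$, the polynomial $x_0^{d-1}x_1-h_d$ is a linear combination of shuffles of two such words. The product rule now gives
$$|\phi_d(v_d)|=|E_{x_0^{d-1}x_1}[v_d](1)|=\frac{(d-1)!}{(2d-1)!}\ge(2d)^{-d}.$$

The functionals $(3d)^d\phi_d/d$, $d\in J$, thus have unbounded norms. By the uniform boundedness principle, there are a $v$ with $\|v\|_\infty\le1$ and an infinite set $J'\subseteq J$ such that $|\phi_d(v)|\ge d(3d)^{-d}$ for $d\in J'$. For these $d$, (5) gives $\max_{[-1,1]}|P_{d,v}|\ge(3d)^{-d}$. Since $8/25<1/3$, (6) shows that the set
$$\{\theta\in[-1,1]:|P_{d,v}(\theta)|>(25d)^{-d}\}$$
has measure at least one. Consequently some $\theta$ belongs to infinitely many of these sets. The sum $P_{d,v}(\theta)=\sum_{l\in L_d}\epsilon_lz_l[\theta v](1)$ has at most $q^d$ terms, so $\theta v$ is the required input. ∎

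The main theorem can now be stated. The conventions $1/0=\infty$ and $1/\infty=0$ are used.

**Theorem 4.4.** *Let $\omega$ be positive and nondecreasing, and let $\lambda=\limsup_n\omega_n/\ln n\in[0,\infty]$.*

*(i) Every $c\in\mathcal C_\omega$ satisfies*
$$\rho_{\mathscr D}(c)\ge\frac1{6q^3\lambda}.$$

*(ii) For every multiplicative transduction $\mathscr T$ there is a $c\in\mathcal C_\omega$ with*
$$\rho_{\mathscr T}(c)\le\frac{300q^2}\lambda.$$
*More precisely, if $\lambda>0$, there is a continuous input $v$ on $[0,1]$, with components bounded by one, such that the terms of $F_{\mathscr T(c)}[v(\cdot/t)](t)$ are unbounded for every $t>300q^2/\lambda$.*

*Consequently, some multiplicative transduction converges locally on all of $\mathcal C_\omega$ if and only if $\omega_n=O(\log n)$. Some multiplicative transduction converges globally on all of $\mathcal C_\omega$ if and only if $\omega_n=o(\log n)$. In both cases $\mathscr D$ does so.*

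*Proof:* Part (i) follows from Theorem 4.2 and the root test.

For (ii), assume $\lambda>0$. If $2^{d-1}<n\le2^d$, monotonicity gives
$$\frac{\omega_{2^d}}d\ge\frac{\omega_n}{\ln n}\cdot\frac{(d-1)\ln2}d.$$
Hence there is an infinite set $J$ along which $\omega_{2^d}/d$ has a limit in $[\lambda\ln2,\infty]$. Let $v$ be the input given by Lemma 4.4.

For each of the infinitely many $d$ in that lemma, choose a maximizing $l\in L_d$. Take $k$ and $\eta_d$ from Lemma 4.3, and put $\alpha_d=l^k$ and $n_d=dk>2^d$. The two lemmas give
$$|(\mathscr T(\eta_d),\alpha_d)\,z_{\alpha_d}[v](1)|\ge(200q^2d)^{-n_d}.$$
Pass to a subsequence on which the $n_d$ are distinct, and define
$$c=\sum_d\omega_{n_d}^{n_d}\,\eta_d\in\mathcal C_\omega.$$

The input $u=v(\cdot/t)$ lies in $B_1^m(t)[0,t]$. A change of variables gives $E_\eta[u](t)=t^{|\eta|}E_\eta[v](1)$. Since $\mathscr T$ preserves degree,
$$|(\mathscr T(c),\alpha_d)\,z_{\alpha_d}[u](t)|\ge\Big(\frac{t\,\omega_{2^d}}{200q^2d}\Big)^{n_d}.$$
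If $t>300q^2/\lambda$, the base has a limit of at least $\frac32\ln2>1$, so these terms tend to infinity. The final statements follow by combining (i) and (ii). ∎

**Example 4.3.** Let $\omega_n=(n!)^{p/n}$ with $p>0$, so that $\lambda=\infty$. For every multiplicative transduction there is a series with $|(c,\eta)|\le(|\eta|!)^p$ whose expansion has unbounded terms, at some time in $[0,\Delta]$, for some input in each ball $B_1^m(R)[0,\Delta]$. Thus [8, Theorem 4.7] cannot be restored by another choice of real homogeneous generators, even if the Gevrey order $p$ is also lowered to any positive value. □

## 5. Computational Efficiency

Direct evaluation of a series up to degree $n$ takes $I_X(n)=q+q^2+\cdots+q^n$ integrations. Under $\mathscr L$, one integration is needed for each distinct nonempty suffix of a Lyndon word of length at most $n$. This number is denoted by $I_L(n)$ in [8], where it is tabulated without a formula. The efficiency $CE(n)=1-I_L(n)/I_X(n)$ is bounded there from above by $1-L_+(n)/I_X(n)$, and asymptotically from below by $1/q$.

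Let $e(l)$ be the length of the initial run of the letter $x_0$ in $l$. Such runs were also used in [1] to analyze random Lyndon words.

**Theorem 5.1.** *(i) The Dynkin coordinates $z_l$ with $|l|\le n$ can be computed with $L_+(n)$ scalar integrations, and $L_+(n)/I_X(n)\sim1/n$.*

*(ii) For $n\ge2$,*
$$I_L(n)=1+\sum_{l\in L_n}(1+e(l)).$$
*For fixed $q$ and $n\to\infty$,*
$$1-CE(n)\sim\Big(1-\frac1q\Big)\frac{\log_qn}n.$$

*Proof:* (i) Differentiating $\sum_{l\in L_n}z_lB_l=\sum_{\eta\in X^n}E_\eta\, r(\eta)$ gives the triangular bilinear system
$$\dot z_{x_i}=u_i,\qquad\dot z_l=\sum_{i=0}^mu_i\sum_{l'\in L_{|l|-1}}([x_i,B_{l'}],B_l)\,z_{l'}\quad(|l|\ge2),$$
with zero initial state. The asymptotic statement follows from $\operatorname{card}(L_n)\sim q^n/n$.

(ii) No Lyndon word other than $x_0$ ends in $x_0$. The claim is that a nonempty word $w\ne x_0$ is a suffix of a Lyndon word of length at most $n$ if and only if $|w|\le n$ and $x_0^{n-|w|}w\in L_n$. One direction is immediate.

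For the other, let $\nu w$ be a Lyndon word of length at most $n$. Prefixing $x_0$ to a Lyndon word other than $x_0$ gives a Lyndon word, so assume $|\nu w|=n$. If $\nu$ is empty, there is nothing to prove. Otherwise $x_0^{|\nu|}w\le\nu w$, and $\nu w$ is smaller than every nonempty suffix of $w$. Also $x_0^{|\nu|}w<x_0^jw$ for $j<|\nu|$, since $w$ is not a power of $x_0$. This proves the claim. Each $l\in L_n$ therefore accounts for $1+e(l)$ words $w$, and the word $x_0$ adds one more.

Since $l$ is the least of its rotations, $e(l)$ is its longest cyclic run of $x_0$. Let $Y$ be the longest cyclic run of $x_0$ in a uniformly random word of length $n$. All but $O(q^{n/2})$ words are rotations of Lyndon words, so
$$n\sum_{l\in L_n}e(l)=q^n\,\mathbb E[Y]+O(nq^{n/2}).$$
The bounds $\mathbb P(Y\ge j)\le nq^{-j}$ and $\mathbb P(Y<j)\le(1-q^{-j})^{\lfloor n/j\rfloor}$ give $\mathbb E[Y]\sim\log_qn$. Dividing $I_L(n)$ by $I_X(n)\sim q^{n+1}/(q-1)$ completes the proof. ∎

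**Example 5.1.** For $q=2$ and $n=2,\ldots,6$, the formula gives $I_L(n)=3,6,10,20,33$, in agreement with [8, Example 5.1]. The Dynkin transduction needs $3,5,8,14,23$ integrations. □

Sussmann's coordinates [16] also need one integration per generator. As in [8], these counts ignore the arithmetic needed to form the integrands and the coefficients.

## 6. Conclusions

Among growth bounds $K\omega_n^n$ with $\omega_n$ nondecreasing, local absolute convergence can be preserved by real homogeneous free generators exactly when $\omega_n=O(\log n)$. Global absolute convergence can be preserved exactly when $\omega_n=o(\log n)$. The Dynkin transduction attains both thresholds and converges locally for all analytic control-affine systems. The Lyndon words themselves can fail for bilinear systems, and they require more integrations by a logarithmic factor. The constants in Theorem 4.4 were not optimized, and complex or inhomogeneous generators were not considered.

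## Appendix A. Proof of Lemma 4.1

Let $n=25s$. All triples $(i,j,k)$ below consist of nonnegative integers with sum $n$. Call a triple *Lyndon* if $i\ge j$ and $i>k$. In that case $w_{ijk}$ is a Lyndon word. Put
$$Q=\sum_\eta(\mathscr L(\eta),\ell_s)\eta,\qquad G_{ijk}=(Q,w_{ijk}).$$
On Lyndon triples, $G$ vanishes except for $G_{10s,10s,5s}=1$.

*Step 1: a second set of coefficients.* The polynomial $Q$ is orthogonal to all shuffles of two nonempty words, so it is a Lie polynomial. Since $\mathscr L$ preserves the number of occurrences of each letter, $Q$ has degree $n$ in $x_0$, degree three in $x_1$, and contains no other letter. Let $y_i=\operatorname{ad}_{x_0}^i(x_1)$. By the Jacobi identity, $Q$ is a linear combination of brackets $[y_i,[y_j,y_k]]$. Expanding these gives $Q=\sum f_{ijk}y_iy_jy_k$ with
$$f_{ijk}+f_{jik}+f_{jki}=0.\tag{12}$$
From $y_i=\sum_b(-1)^b\binom ibx_0^{i-b}x_1x_0^b$ it follows that
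$$\sum G_{ijk}\gamma_1^i\gamma_2^j\gamma_3^k=\sum f_{ijk}(\gamma_1-\gamma_2)^i(\gamma_2-\gamma_3)^j\gamma_3^k.$$

For triples $\tau=(i,j,k)$ and $\tau'=(i',j',k')$, write $\tau'\succeq\tau$ if $i'\ge i$ and $k'\le k$. In that case put $|\tau'-\tau|=(i'-i)+(k-k')$. At most $p+1$ triples $\tau'\succeq\tau$ have $|\tau'-\tau|=p$. Comparing coefficients in both directions gives
$$G_\tau=\sum_{\tau'\succeq\tau}(-1)^{|\tau'-\tau|}\binom{i'}i\binom{j'}{k-k'}f_{\tau'},\tag{13}$$
$$f_\tau=\sum_{\tau'\succeq\tau}\binom{i'}i\binom{n-i-k'}jG_{\tau'}.\tag{14}$$
The coefficient of $f_{\tau'}$ in (13) has modulus at most $n^{|\tau'-\tau|}$.

*Step 2: a downward recursion.* For $a\ge9s$, let $M_a$ be the largest $|f_{ajk}|$ over Lyndon triples with first entry $a$, with $M_a=0$ for $a>n$. Let
$$\Omega_a=\{(i,j,k):i\ge a,\ k<n-2a\}.$$
This set is upward closed for $\succeq$. A triple $\tau\in\Omega_a$ has $k<i$ and $i+j>2a$, so its *level* $b=\max(i,j)$ exceeds $a$. Either $\tau$ is Lyndon, or $j>i>k$ and (12) expresses $f_\tau$ through two Lyndon triples with first entry $j$. In both cases
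$$|f_\tau|\le2M_b.\tag{15}$$

Now let $(a,j,k)$ be Lyndon. Every $\tau'\succeq(a,j,k)$ outside $\Omega_a$ has $j'\le a\le i'$ and $k'<a$, so it is Lyndon. Such a $\tau'$ can equal $(10s,10s,5s)$ only if $a=10s$. Hence, for $a\neq10s$,
$$f_{ajk}=\sum_{\tau'\in\Omega_a}\binom{i'}a\binom{n-a-k'}jG_{\tau'}.\tag{16}$$
By (13), (15), (16) and downward induction, $M_a=0$ for $a>10s$, and $G$ vanishes on $\Omega_{10s}$. Then (14) gives $f_{10s,j,k}=\binom{10s}j$ on Lyndon triples.

*Step 3: growth.* For $9s\le a\le10s$, the triple $(a,j,k)$ is Lyndon exactly when $n-2a+1\le j\le a$. The claim is that, for large $s$ and all these $a$,
$$|f_{a,\,n-2a+1,\,a-1}|\ge M_a/3>0,\tag{17}$$
$$\max\big\{M_{a+1},\ |f_{a,\,a,\,n-2a}|,\ |f_{a,\,a-1,\,n-2a+1}|\big\}\le2^{-s}M_a.\tag{18}$$
For $a=10s$, the left side of (17) equals $M_a=\binom{10s}{5s+1}$, and the three numbers in (18) are $0$, $1$ and $10s$. So both statements hold.

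Let $9s\le a<10s$, and assume both statements for the indices $a+1,\ldots,10s$. Write $M=M_{a+1}$. The least element of $\Omega_a$ is $\tau_0=(a,a+1,n-2a-1)$. By (12),
$$f_{\tau_0}=-f_{a+1,\,a,\,n-2a-1}-f_{a+1,\,n-2a-1,\,a}.$$
The induction hypothesis therefore gives $|f_{\tau_0}|\ge M/3-2^{-s}M\ge M/4$.

Let $\tau\in\Omega_a\setminus\{\tau_0\}$ have level $b$. Then
$$|\tau-\tau_0|=(i-a)+(i+j-2a-1)\le3(b-a)-1.$$
There are two cases.

- If $b=a+1$, then $(i,j)$ is $(a+1,a)$ or $(a+1,a+1)$. By (18), $|f_\tau|\le2^{-s}M$, and $|\tau-\tau_0|\le2$.
- If $b\ge a+2$, then (15) and (18) give $|f_\tau|\le2M\,2^{-s(b-a-1)}$, and $|\tau-\tau_0|\le5(b-a-1)$.

In both cases $|f_\tau|\le2M\varepsilon^{|\tau-\tau_0|}$, where $\varepsilon=2^{-s/5}$.

Put $\beta=\sum_{p\ge1}(p+1)(n\varepsilon)^p$. This number does not depend on $a$ and tends to zero as $s\to\infty$. By (13),
$$|G_{\tau_0}-f_{\tau_0}|\le2M\beta,\qquad|G_\tau|\le2M(1+\beta)\varepsilon^{|\tau-\tau_0|}\quad(\tau\in\Omega_a\setminus\{\tau_0\}).$$
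The coefficient of $G_{\tau_0}$ in (16) is $\binom{a+1}j$. The coefficient of $G_{\tau'}$ is at most $n^{|\tau'-\tau_0|}\binom{a+1}j$, because $\binom{N+1}j\le n\binom Nj$ for $j\le N<n$. Thus, for large $s$, every Lyndon triple $(a,j,k)$ satisfies
$$\Big|f_{ajk}\Big/\binom{a+1}j-f_{\tau_0}\Big|\le2M\beta(2+\beta)\le\frac M8\le\frac{|f_{\tau_0}|}2.\tag{19}$$

Since $n-2a+1\ge(a+1)/2$, the binomial coefficient in (19) is largest at $j=n-2a+1$. There it equals $\binom{a+1}{3a-n}\ge2^{3a-n}\ge4^s$. Now (19) gives (17), together with
$$M_a\ge\tfrac12\,4^s|f_{\tau_0}|\ge\tfrac18\,4^sM.$$
For $j=a$ and $j=a-1$, it gives $|f_{ajk}|\le\frac32n^2|f_{\tau_0}|\le3n^24^{-s}M_a$. These bounds imply (18) for large $s$, which completes the induction.

*Step 4: conclusion.* By (18), $M_{9s}\ge2^{s^2}M_{10s}\ge2^{s^2}$. The coefficients in (14) are at most $4^n$. Hence $\sum_\tau|G_\tau|\ge4^{-n}M_{9s}\ge2^{s^2-50s}$. ∎

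## References

[1] F. Bassino, J. Clément and C. Nicaud, The standard factorization of Lyndon words: an average point of view, *Discrete Math.* 290 (2005).

[2] K. Beauchard, J. Le Borgne and F. Marbach, On expansions for nonlinear systems: error estimates and convergence issues, *C. R. Math.* 361 (2023); arXiv:2012.15653.

[3] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[4] I. Chevyrev and T. Lyons, Characteristic functions of measures on geometric rough paths, *Ann. Probab.* 44 (2016).

[5] J. Diehl, T. Lyons, R. Preiß and J. Reizenstein, Areas of areas generate the shuffle algebra, arXiv:2002.02338.

[6] K. Ebrahimi-Fard, J. M. Gracia-Bondía and F. Patras, A Lie theoretic approach to renormalization, *Comm. Math. Phys.* 276 (2007); arXiv:hep-th/0609035.

[7] M. Fliess, Fonctionnelles causales non linéaires et indéterminées non commutatives, *Bull. Soc. Math. France* 109 (1981).

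[8] W. S. Gray, F. Raza, L. Berlin and L. A. Duffaut Espinosa, Lyndon word transduction to improve the efficiency of computing Chen–Fliess series, arXiv:2509.19908.

[9] W. S. Gray and Y. Wang, Fliess operators on $L_p$ spaces: convergence and continuity, *Systems Control Lett.* 46 (2002).

[10] C. S. Lam, Decomposition of time-ordered products and path-ordered exponentials, *J. Math. Phys.* 39 (1998); arXiv:hep-th/9804181.

[11] J. Le Borgne and F. Marbach, Local convergence of Sussmann's infinite product for analytic vector fields, arXiv:2606.14500.

[12] T. Lyons and N. Sidorova, On the radius of convergence of the logarithmic signature, *Illinois J. Math.* 50 (2006).

[13] P. C. Moan and J. Niesen, Convergence of the Magnus series, *Found. Comput. Math.* 8 (2008); arXiv:math/0609198.

[14] D. E. Radford, A natural ring basis for the shuffle algebra and an application to group schemes, *J. Algebra* 58 (1979).

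[15] C. Reutenauer, *Free Lie Algebras*, Oxford University Press, 1993.

[16] H. J. Sussmann, A product expansion for the Chen series, in *Theory and Applications of Nonlinear Control Systems*, North-Holland, 1986.
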